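\documentclass[12pt]{article}
\usepackage[letterpaper,hmargin=27mm,vmargin=23mm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\conas}{\stackrel{a.s.}{\longrightarrow}}

\title{A Three-Cycle Proof of the Combinatorial Central Limit Theorem for Stratified Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Tuvaandorj's combinatorial central limit theorem for stratified randomization, under the original Lindeberg-type condition and for any number of strata of any sizes not smaller than two. The random permutation is perturbed once, by a three-cycle. In the resulting Taylor expansion, the coefficient of the linear term equals the variance for every value of the permutation, so no second coupling or concentration estimate is needed. Beyond calculus, the proof uses only L\'evy's continuity theorem. The classical theorem of Hoeffding and Motoo is obtained as the case of one stratum.
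\begin{description}
\item[Keywords:] Combinatorial central limit theorem, Lindeberg condition, Stein coupling, stratification.
\end{description}
\end{abstract}

\section{Introduction}
When an experiment is randomized within strata, the null distribution of a test statistic is generated by permuting the units of each stratum separately \citep[see, e.g.,][Chapter 9]{IR2015}. The same distribution underlies rank tests with instrumental variables \citep{IRo2005,AM2008}. Normal critical values for such tests are justified by a combinatorial central limit theorem (CLT).

For one stratum, this CLT is due to \citet{Hoeffding1951}, and its Lindeberg form to \citet{Motoo1956}. \citet{Tuvaandorj2024} extends the Lindeberg form to any number of strata, large or small. That proof adapts the arguments of \citet{Bolthausen1984} and \citet{Schneller1988}, and rests on a coupling of three permutations with several prescribed independence properties.

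We prove the same theorem by a shorter route. We compose the permutation with a cycle on three indices and sum over all triples, including those with repeated indices. A change of variables then gives an identity of the kind introduced by \citet{Stein1972}, and the centering of the array makes its linear term exactly constant. One Taylor remainder is left to bound, and the Lindeberg condition does this directly. The last step is the standard differential equation for the characteristic function, a device associated with \citet{Tikhomirov1980}.

Many other arguments are available for one stratum. Papers that use Stein's method include \citet{HoChen1978}, \citet{Goldstein2007}, \citet{BJ2009} and \citet{CR2010}, while \citet{Roos2022} uses characteristic functions and an identity for permanents. For many strata, \citet{DT2024} treat arrays of product form under third and fourth moment conditions, and \citet{TYD2025} prove a Berry--Esseen bound for general arrays. Our identity is a Stein coupling in the sense of \citet{CR2010}, and it modifies a transposition argument found, for example, in \citet{BJ2009}. To our knowledge, the use of three-cycles to make the linear term constant is new, even for one stratum.

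Section \ref{sec:main} states the theorem and the identity behind it. Section \ref{sec:relation} compares the argument with earlier ones. The appendix contains the complete proofs.

\section{Main result}\label{sec:main}
For each $n$, divide $n$ units into $S\ge1$ strata of sizes $n_1,\dots,n_S$, and attach to stratum $s$ a real array $\{a^s_{ij}\}_{i,j=1}^{n_s}$. The number of strata, their sizes and the arrays may all be random and may depend on $n$. We write $\bm a_n$ for the whole collection. Given $\bm a_n$, let $\pi=(\pi_1,\dots,\pi_S)$ be uniform on the set $\mathbb S_n$ of tuples in which each $\pi_s$ is a permutation of $\{1,\dots,n_s\}$. Probability and expectation given $\bm a_n$ are written $P^\pi$ and $\E_\pi$. The symbols $1(\cdot)$, $\Phi$ and $\ii$ stand for an indicator, the standard normal distribution function and the imaginary unit.

Put
\[
\sigma_n^2\equiv\sum_{s=1}^S\frac1{n_s-1}\sum_{i,j=1}^{n_s}(a^s_{ij})^2,
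\qquad
T^\pi\equiv\frac1{\sigma_n}\sum_{s=1}^S\sum_{i=1}^{n_s}a^s_{i\pi_s(i)},
\]
and, for $\epsilon>0$,
\[
L_n(\epsilon)\equiv\frac1{\sigma_n^2}\sum_{s=1}^S\frac1{n_s}\sum_{i,j=1}^{n_s}(a^s_{ij})^2\,1(|a^s_{ij}|>\epsilon\sigma_n).
\]

\begin{theorem}[{\citealp[Theorem 2.1]{Tuvaandorj2024}}]\label{thm}
Suppose that, almost surely, $n_s\ge2$ for all $s$ and $\sigma_n>0$. Suppose also that
\begin{enumerate}[label=(\alph*)]
\item\label{c:center} almost surely, every row and every column of every array $\{a^s_{ij}\}$ sums to zero;
\item\label{c:lind} $L_n(\epsilon)\conas0$ as $n\to\infty$, for every $\epsilon>0$.
\end{enumerate}
Then $P^\pi(T^\pi\le t)\conas\Phi(t)$ as $n\to\infty$, for every $t\in\mathbb R$.
\end{theorem}

\begin{remark}\label{rem}~
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item The idea is easiest to see when $S=1$ and $\sigma_n=1$. Dropping the stratum label, let $X_{ij}\equiv a_{i\pi(j)}$. Composing $\pi$ with the cycle $i\mapsto j\mapsto k\mapsto i$ changes $T^\pi$ by
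\[
D_{ijk}\equiv X_{ij}+X_{jk}+X_{ki}-X_{ii}-X_{jj}-X_{kk}.
\]
We show that, for every function $f$,
\begin{equation}\label{eq:idea}
\E_\pi[T^\pi f(T^\pi)]=\sum_{i,j,k}\frac{\E_\pi[X_{ij}f(T^\pi+D_{ijk})]}{n(n-1)}
\qquad\text{and}\qquad
\sum_{i,j,k}\frac{X_{ij}D_{ijk}}{n(n-1)}=1.
\end{equation}
The second equality holds for every $\pi$, without taking an expectation. With several strata, the corresponding identities are added up.

\item The proof yields a finite-sample bound. Under \ref{c:center}, for all $u\in\mathbb R$ and $\epsilon>0$,
\begin{equation}\label{eq:cf}
\bigl|\E_\pi[e^{\ii uT^\pi}]-e^{-u^2/2}\bigr|\le36|u|^3\epsilon+72u^2L_n(\epsilon).
\end{equation}
\end{enumerate}
\end{remark}

The same identity also gives a rate in the Wasserstein distance, which is not needed for Theorem \ref{thm}. Bounds of this order are due to \citet{Goldstein2007} for one stratum and to \citet{TYD2025} in general.

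\begin{corollary}\label{cor}
Suppose that $n_s\ge2$ for all $s$, $\sigma_n>0$, and \ref{c:center} holds. If $Z$ is standard normal and $h:\mathbb R\to\mathbb R$ is $1$-Lipschitz, then
\[
\bigl|\E_\pi[h(T^\pi)]-\E[h(Z)]\bigr|\le\frac{36}{\sigma_n^3}\sum_{s=1}^S\frac1{n_s-1}\sum_{i,j=1}^{n_s}|a^s_{ij}|^3\quad\text{a.s.}
\]
\end{corollary}

\section{Relation to earlier proofs}\label{sec:relation}
This section identifies the step that the three-cycle removes. We keep the setting of Remark \ref{rem}(1). A transposition of $i$ and $j$ changes $T^\pi$ by $D_{ij}\equiv X_{ij}+X_{ji}-X_{ii}-X_{jj}$, and the analogue of \eqref{eq:idea} is
\[
\E_\pi[T^\pi f(T^\pi)]=\frac1n\sum_{i,j}\E_\pi[X_{ij}f(T^\pi+D_{ij})],
\qquad
\frac1n\sum_{i,j}X_{ij}D_{ij}=\frac{n-1}n+\frac1n\sum_{i,j}X_{ij}X_{ji}.
\]
The last sum is random. After a Taylor expansion it multiplies $f'(T^\pi)$, so its dependence on $T^\pi$ has to be controlled. This is the usual obstacle in Stein's method, and earlier work deals with it in one of three ways.

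The first is to bound the variance of the random coefficient, as in Corollary 2.2 of \citet{CR2010}. This brings in fourth moments, like those assumed by \citet{DT2024}, and a truncation is then needed to reach the Lindeberg condition.

The second is to perturb the permutation again. \citet{BJ2009} follow the transposition with a second coupling, which fixes two values of the permutation. \citet{Bolthausen1984}, \citet{Schneller1988} and \citet{Tuvaandorj2024} construct three permutations, such that the first is independent of the change in the statistic between the other two. In the stratified proof this takes a random stratum, eight random indices, four distributional properties of the coupling, and four mixed-moment calculations.

The third is the zero-bias coupling of \citet{Goldstein2007} and \citet{TYD2025}. Four indices are drawn from a distribution weighted by the array, and the permutation is modified case by case to match them. The Berry--Esseen bound of \citet{TYD2025} requires in addition a truncation and a concentration inequality.

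None of these devices is needed here. The third index replaces the term $X_{ji}$ of $D_{ij}$ by $X_{jk}+X_{ki}-X_{kk}$. No term of the latter contains both $i$ and $j$, so all three vanish when summed against $X_{ij}$. In the language of \citet{CR2010}, if $I,J,K$ are independent uniform indices, independent of $\pi$, then $(T^\pi,\,T^\pi+D_{IJK},\,G)$ with $G\equiv n^2X_{IJ}/(n-1)$ is a Stein coupling whose conditional variance term is zero.

\appendix
\section{Proof of Theorem \ref{thm}}\label{app:thm}
Fix $n$ and a realization of $\bm a_n$ for which all $n_s\ge2$, $\sigma_n>0$ and \ref{c:center} holds. Dividing the arrays by $\sigma_n$ changes neither $T\equiv T^\pi$ nor $L_n(\epsilon)$, so we take $\sigma_n=1$. Step 1 proves the identity, Step 2 bounds its remainder, and Step 3 passes to the limit.

\paragraph*{Step 1: The three-cycle identity.}
Fix a stratum $s$. All indices range freely over $\{1,\dots,n_s\}$ and may coincide. Suppressing $s$ from the notation, let
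\[
X_{ij}\equiv a^s_{i\pi_s(j)},\qquad
D_{ijk}\equiv X_{ij}+X_{jk}+X_{ki}-X_{ii}-X_{jj}-X_{kk}.
\]
The matrix $(X_{ij})$ is $(a^s_{ij})$ with its columns permuted, so its rows and columns sum to zero. Each term of $D_{ijk}$ other than the first omits $i$ or $j$, so its product with $X_{ij}$ sums to zero over the omitted index. Hence, for every $\pi$,
\begin{equation}\label{eq:alg}
\sum_{i,j,k}X_{ij}=0,\qquad
\sum_{i,j,k}X_{ij}D_{ijk}=n_s\sum_{i,j}(a^s_{ij})^2.
\end{equation}

Now fix $i,j,k$. Let $c$ be the cycle $i\mapsto j\mapsto k\mapsto i$ if the three indices are distinct, the transposition of $p$ and $q$ if $\{i,j,k\}=\{p,q\}$ has two elements, and the identity if $i=j=k$. Let $\pi^*$ be $\pi$ with $\pi_s$ replaced by $\pi_s\circ c$, and mark quantities computed from $\pi^*$ with a star. Since $c$ is fixed, $\pi^*$ is uniform on $\mathbb S_n$. Moreover,
\[
X^*_{lm}=X_{l\,c(m)}\quad\text{for all }l,m,\qquad T^*=T+D_{ijk}.
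\]
The second equality also holds for repeated indices: $D_{ijk}$ reduces to $X_{pq}+X_{qp}-X_{pp}-X_{qq}$ when $\{i,j,k\}=\{p,q\}$, and to $0$ when $i=j=k$.

If $i\ne j$, then $c(i)=j$, so $X_{ij}=X^*_{ii}$. If $i=j$, then $c(k)=j$, so $X_{ij}=X^*_{ik}$. As $\pi^*$ and $\pi$ have the same distribution, every $f:\mathbb R\to\mathbb C$ satisfies
\[
\E_\pi[X_{ij}f(T+D_{ijk})]=
\begin{cases}
\E_\pi[X_{ii}f(T)]&\text{if }i\ne j,\\
\E_\pi[X_{ik}f(T)]&\text{if }i=j.
\end{cases}
\]
Sum over $i,j,k$. The triples with $i=j$ contribute nothing, because $\sum_kX_{ik}=0$. Therefore
\begin{equation}\label{eq:change}
\sum_{i,j,k}\E_\pi[X_{ij}f(T+D_{ijk})]=n_s(n_s-1)\sum_i\E_\pi[X_{ii}f(T)].
\end{equation}

For differentiable $f$, put $R_{ijk}\equiv f(T+D_{ijk})-f(T)-D_{ijk}f'(T)$. By \eqref{eq:alg} and \eqref{eq:change},
\[
\frac1{n_s(n_s-1)}\sum_{i,j,k}\E_\pi[X_{ij}R_{ijk}]
=\sum_i\E_\pi[a^s_{i\pi_s(i)}f(T)]-\frac{\sum_{i,j}(a^s_{ij})^2}{n_s-1}\,\E_\pi[f'(T)].
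\]
Adding over the strata and using $\sigma_n=1$ gives
\begin{equation}\label{eq:identity}
\E_\pi[Tf(T)-f'(T)]=\sum_{s=1}^S\frac1{n_s(n_s-1)}\sum_{i,j,k=1}^{n_s}\E_\pi[X_{ij}R_{ijk}],
\end{equation}
where $X_{ij}$ and $R_{ijk}$ in the inner sum refer to stratum $s$.

\paragraph*{Step 2: The remainder.}
Fix $u\in\mathbb R$ and $\epsilon>0$, and take $f(x)=e^{\ii ux}$. Taylor's theorem gives $|R_{ijk}|\le\min\{u^2D_{ijk}^2/2,\ 2|uD_{ijk}|\}$. Let $M$ be the largest absolute value among the six terms of $D_{ijk}$. Then $|X_{ij}|\le M$ and $|D_{ijk}|\le6M$, so
\[
|X_{ij}R_{ijk}|\le\min\{18u^2M^3,\ 12|u|M^2\}\le g(M),
\]
where $g(x)\equiv18u^2\epsilon x^2+12|u|x^2\,1(|x|>\epsilon)$. Since $g$ is even and nonnegative,
\[
|X_{ij}R_{ijk}|\le g(X_{ij})+g(X_{jk})+g(X_{ki})+g(X_{ii})+g(X_{jj})+g(X_{kk}).
\]
For any indices $p,q$, equal or not, $\pi_s(q)$ is uniform, so $\E_\pi[g(X_{pq})]=n_s^{-1}\sum_lg(a^s_{pl})$. The expectation of each of the six terms therefore sums over $i,j,k$ to $n_s\sum_{p,l}g(a^s_{pl})$. Inserting this in \eqref{eq:identity}, and using $\sigma_n=1$ and $1/(n_s-1)\le2/n_s$, we obtain
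\begin{equation}\label{eq:bound}
\bigl|\E_\pi[Tf(T)-f'(T)]\bigr|
\le6\sum_{s=1}^S\frac1{n_s-1}\sum_{p,l=1}^{n_s}g(a^s_{pl})
\le108u^2\epsilon+144|u|L_n(\epsilon).
\end{equation}

\paragraph*{Step 3: Passage to the limit.}
Let $\psi_n(u)\equiv\E_\pi[e^{\ii uT}]$, which is a finite sum of exponentials. The left-hand side of \eqref{eq:bound} equals $|\psi_n'(u)+u\psi_n(u)|$. Integrating the derivative of $e^{v^2/2}\psi_n(v)$ from $0$ to $u$, with $\psi_n(0)=1$, gives
\[
\bigl|\psi_n(u)-e^{-u^2/2}\bigr|
=\left|\int_0^ue^{(v^2-u^2)/2}\bigl(\psi_n'(v)+v\psi_n(v)\bigr)\,dv\right|
\le36|u|^3\epsilon+72u^2L_n(\epsilon).
\]
This is \eqref{eq:cf}.

By \ref{c:center} and \ref{c:lind}, there is an event of probability one on which \eqref{eq:cf} holds for all $n$, $u$ and $\epsilon$, and on which $L_n(1/r)\to0$ for every positive integer $r$. On this event, take $\epsilon=1/r$, let $n\to\infty$, and then let $r\to\infty$. We get $\psi_n(u)\to e^{-u^2/2}$ for every $u$. By L\'evy's continuity theorem, pointwise convergence of characteristic functions to $e^{-u^2/2}$ implies pointwise convergence of the distribution functions to $\Phi$. Thus, on the same event, $P^\pi(T^\pi\le t)\to\Phi(t)$ for every $t$. \qed

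\section{Proof of Corollary \ref{cor}}
Take $\sigma_n=1$ as before. For $1$-Lipschitz $h$, the equation $f'(x)-xf(x)=h(x)-\E[h(Z)]$ has a solution $f$ whose derivative is $2$-Lipschitz \citep[Lemma 2.4]{CGS2011}. For this $f$, the left-hand side of \eqref{eq:identity} is $\E[h(Z)]-\E_\pi[h(T)]$, and $|R_{ijk}|\le D_{ijk}^2$.

In stratum $s$, regard the six terms of $D_{ijk}$ as functions of $(\pi,i,j,k)$, with the product of $P^\pi$ and counting measure. By the computation in Step 2, each has cubed $L^3$ norm $n_s\sum_{p,l}|a^s_{pl}|^3$. The inequalities of H\"older and Minkowski then give
\[
\sum_{i,j,k}\E_\pi\bigl[|X_{ij}|D_{ijk}^2\bigr]\le36\,n_s\sum_{p,l}|a^s_{pl}|^3,
\]
and the claim follows from \eqref{eq:identity}. \qed

\end{document}
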